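\documentclass[conference]{IEEEtran}
\usepackage{cite,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\poly}{\operatorname{poly}}
\begin{document}

\title{Clusters Wear Out: A Phase Transition in\\ Hierarchical Federated Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Hierarchical federated learning is studied with $N$ users, random clusters of $M$ users, and smooth non-convex losses whose gradients differ little across users. We ask how many global aggregations can be saved by aggregating inside the clusters. Let $T$ be the number of steps that centralized training needs to reach an approximate local minimum. Up to polylogarithmic factors, the optimal number of global aggregations is $1+T/M$ when $T$ is smaller than $N$, and $T$ when $T$ is larger than $N$. Thus the worst-case gain of the hierarchy is a factor $M$ in short runs and disappears in long runs, however large the clusters are. Redrawing the clusters about $T/N$ times is necessary and sufficient to keep the gain. The lower bounds hold in polynomial dimension, for all randomized algorithms, and even with error-free channels. They come from a loss function that does not know the clusters but traces them during training.
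\end{abstract}

\section{Introduction}
In federated learning (FL), mobile users train a common model by exchanging updates with a parameter server (PS). Reaching a distant PS over a wireless channel is expensive. Ayg\"un, Kazemi, G\"und\"uz and Duman \cite{hotafl} therefore proposed hierarchical over-the-air FL (HOTAFL), in which each cluster aggregates several times at a nearby intermediate server between two global aggregations. They gave a convergence bound for strongly convex losses and observed faster training of neural networks. This raises a basic question: how many global aggregations can local aggregation replace?

The usual reason for optimism is statistical. At a given model, the average gradient of $M$ random users has an error of order $1/\sqrt M$, so a large cluster should be able to stand in for the network. This idea underlies the analysis of random grouping in \cite{wang}, and it works for convex losses. With condition number $\kappa$, about $1+\sqrt{\kappa/M}$ rounds are optimal if some data may be replicated \cite{lee}; see \cite{shamir} for least squares without replication. Moreover, one random sample can be reused throughout a convex run \cite{reuse}.

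Lower bounds without such a gain are known for convex \cite{as} and non-convex losses \cite{lu,patel}. They fit the losses to a known assignment of data to machines. When the clusters are drawn after the losses, the construction in \cite{lee} hides information in a few users, which weakens the bound by a power of $M$ and requires very dissimilar users. To our knowledge, no earlier result excludes that one large random cluster of similar users can train a non-convex model on its own.

We show that it cannot, and we determine the gain. Let $T$ be the centralized iteration complexity of finding an approximate local minimum. While $T$ is below the number of users $N$, the hierarchy saves a factor $M$. Once $T$ exceeds $N$, it saves nothing. Both statements, and the location of the threshold, hold up to polylogarithmic factors. The statistical argument fails because the iterates depend on the clusters, and no algorithm can remove this dependence without global aggregations.The proof builds a tracing scheme into the loss. Each step of progress forces the model to record the identity of a user who contributed to it. From these records the loss learns which users share a cluster, and it reveals the next descent direction only to the others. The idea comes from dynamic traitor tracing \cite{fiat} and adaptive data analysis \cite{hu,su}, and our test is a version of the correlation test in \cite{trace}. Losses that make gradient descent encode its sample in its iterates appear in \cite{akl,ssk}. In our setting one fixed smooth function must trace every algorithm, and its derivatives must not reveal how to erase the trace.

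Section \ref{sec:model} describes the system model, and Section \ref{sec:loss} constructs the tracing loss. Section \ref{sec:conv} contains the bounds, and Section \ref{sec:concl} concludes. The longer proofs are in the appendices.

\section{System Model}\label{sec:model}
There are $N=CM$ users, with $C\ge2$. User $i$ has a loss $f_i:\R^d\to\R$, and the objective is $F=\frac1N\sum_i f_i$. All norms are Euclidean or operator norms.

\begin{assumption}\label{a1}
Each $f_i$ has an $L$-Lipschitz gradient and a $\rho$-Lipschitz Hessian, and $F(0)-\inf F\le\Delta$.
\end{assumption}
\begin{assumption}\label{a2}
$\|\nabla f_i(x)-\nabla F(x)\|\le\zeta$ for all $i$ and $x$.
\end{assumption}

The goal is an \emph{$\epsilon$-local minimum} in the sense of \cite{np}:
\begin{equation}\label{goal}
\|\nabla F(x)\|\le\epsilon,\qquad \nabla^2F(x)\succeq-\sqrt{\rho\epsilon}\,I .
\end{equation}
We measure the length of the task by
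\[
T=\Delta\sqrt\rho\,/\,\epsilon^{3/2},
\]
and assume $T\ge1$.

After the losses are fixed, the users are divided uniformly at random into $C$ clusters of size $M$. A \emph{protocol with $R$ global aggregations} has phases $0,\dots,R$. In each phase, every cluster makes at most $Q$ adaptive queries. A query returns the value, gradient and Hessian of the loss of one of its members at any chosen point. Between phases, a global aggregation gives every cluster all the information held by any cluster. A designated cluster produces the output at the end of phase $R$.

The protocol knows the clusters, may be randomized, and has unlimited computation. At up to $J$ global aggregations, specified in advance, the clusters may be redrawn independently. Fixed clusters correspond to $J=0$.

Channel noise can be simulated by the protocol. In the absence of inter-cluster interference, as assumed in \cite{hotafl}, our lower bounds therefore cover HOTAFL with any number of antennas and any transmit power.

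Logarithmic factors are expressed through
\[
\Lambda=\log_2\big(2NT\log_2(2Q)\big).
\]
The local budget $Q$ enters only doubly logarithmically. Constants in $O(\cdot)$ and $\poly(\cdot)$ are absolute.

\section{The Tracing Loss}\label{sec:loss}
The loss is built on a tree of depth $n\le T$. A node $\sigma$ is a string of users, called its \emph{labels}. Each non-leaf node has a set $H_\sigma\subseteq[N]$ of \emph{holders}, and its children are the strings $\sigma j$ with $j\in H_\sigma$. Training will amount to walking down the tree. A cluster working alone will be able to step from $\sigma$ to $\sigma j$ only if it contains $j$.

\subsection{Choosing the Holders}
We use one of two rules. Neither depends on the clusters.

\emph{Rule 1.} $H_\sigma$ consists of the users who are not among the last $M$ labels of $\sigma$.

\emph{Rule 2.} This is a weighted-majority rule \cite{lw}. Cut the labels into blocks of length $32N$. If the next label starts a block, set $H_\sigma=[N]$. Otherwise, give each $S\subseteq[N]$ with $N/3\le|S|\le2N/3$ the weight $2^{-k}$, where $k$ counts the pairs of consecutive labels in the current block that $S$ separates. Put $i$ in $H_\sigma$ if the sets that separate $i$ from the last label carry at least $1/6$ of the total weight.

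\begin{lemma}\label{holders}
Under both rules, $|H_\sigma|\ge N/5$. Under Rule 2, for every partition into $C$ equal clusters, each complete block contains at least $2N$ pairs of consecutive labels that lie in different clusters.
\end{lemma}
\begin{IEEEproof}
Rule 1 gives $|H_\sigma|\ge N-M\ge N/2$. Under Rule 2, the separating fraction of the weight averages at least $1/3$ over $i$. Hence $h=|H_\sigma|/N$ satisfies $h+(1-h)/6\ge1/3$, so $h\ge1/5$.

Every label after the first in a block multiplies the total weight by at most $11/12<2^{-1/8}$. The final total is thus at most $2^{N-(32N-1)/8}\le2^{-2N}$. A union of $\lfloor C/2\rfloor$ clusters is one of the weighted sets, so it separates at least $2N$ pairs.
\end{IEEEproof}

\subsection{Keys and Amplification}
Every non-root node has a uniformly random unit \emph{codeword} $e_\sigma\in\R^D$. Every holder $i$ of $\sigma$ has a \emph{key}
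\[
w_{\sigma,i}=u_\sigma+\delta v_{\sigma,i},\qquad u_\sigma,\,v_{\sigma,i}\sim\mathcal N(0,I_m/m),
\]
where $\delta\le0.01$. All the vectors $e_\sigma,u_\sigma,v_{\sigma,i}$ are independent. Let $\mathcal E$ be the event that the codewords are at mutual distance at least $1$, and that $0.99\le\|u_\sigma\|\le1.01$ and $\|v_{\sigma,i}\|\le2$ for all $\sigma,i$.

To pass $\sigma$, a cluster must present an estimate of $u_\sigma$. This estimate correlates slightly more with the cluster's own keys than with the other keys. The difference is too small for a smooth loss to read directly, so we double it $\ell$ times. The following encoder, built from random Fourier features \cite{rr}, keeps the doubled vectors bounded.

\begin{lemma}\label{encoder}
There is an absolute $c_0\in(0,1/2]$ with the following property. For all $m,\ell\ge1$ there are a dimension $m\le D\le\poly(m,\ell)$, a smooth map $\varphi$ from $\R^m$ to the unit sphere of $\R^D$, and a smooth map $\pi:U\to\R^m$ on
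\[
U=\{y:\|y-\varphi(h)\|<c_0\text{ for some }\|h\|\le5\cdot2^\ell\}.
\]
The derivatives of $\varphi$ and $\pi$ of orders one to three are $O(1)$. For $y,h$ as in the definition of $U$, we have $\|y-\varphi(\pi(y))\|\le\|y-\varphi(h)\|$ and $\|\pi(y)-h\|=O(\|y-\varphi(h)\|)$.
\end{lemma}
\begin{IEEEproof}
See Appendix \ref{app:enc}.
\end{IEEEproof}

Fix a smooth non-increasing function $\chi$ that equals $1$ on $(-\infty,1]$ and $0$ on $[2,\infty)$. The cutoff
\[
\vartheta(y)=\chi\Big(\frac{8\|y-\varphi(\pi(y))\|^2}{c_0^2}\Big)\,\chi\Big(\frac{\|\pi(y)\|^2}{9\cdot4^\ell}\Big)
\]
has compact support in $U$. Products containing $\vartheta$ are extended by zero outside $U$.

Let $q=\ell+\lceil\log_2N\rceil$. A stage uses registers $y=(y_0,\dots,y_q)$. The registers $y_0,\dots,y_\ell$ lie in $\R^D$, and the others are scalars. Given a key $w$ and a label $j$, their \emph{targets} are
\begin{align*}
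\tau_0&=\varphi(w),\\
\tau_k&=\vartheta(y_{k-1})\,\varphi(2\pi(y_{k-1})), &&1\le k\le\ell,\\
\tau_{k}&=\text{bit number $k-\ell$ of $j-1$}, &&\ell<k\le q.
\end{align*}
The \emph{decoded estimate} is $\hat w=2^{-\ell}\pi(y_\ell)$.

There is an absolute $\eta_0\le c_0/3$ such that, for $\|w\|\le2$,
\begin{equation}\label{consistent}
\max_{k\le\ell}\|y_k-\tau_k\|\le\eta_0\ \Longrightarrow\
\begin{cases}\vartheta=1\text{ near }y_\ell,\\ \|\hat w-w\|\le1/4.\end{cases}
\end{equation}
Indeed, Lemma \ref{encoder} gives inductively $\|\pi(y_0)-w\|=O(\eta_0)$ and $\|\pi(y_k)-2\pi(y_{k-1})\|=O(\eta_0)$. Summing a geometric series gives $\|2^{-k}\pi(y_k)-w\|\le1/4$. Hence $\vartheta=1$ near $y_k$, and the induction continues.

\subsection{Loss Functions}
\subsubsection{One Stage}
Fix a non-leaf node $\sigma$ and let $P=q+3$. For $j\in H_\sigma$, consider the function
\begin{equation}\label{gap}
h\mapsto\min\Big\{P,\ \frac1\gamma\max_{i\in H_\sigma}\langle w_{\sigma,i}-w_{\sigma,j},h\rangle\Big\}.
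\end{equation}
Let $g_j$ be its convolution with a standard product mollifier on the cube inscribed in the ball of radius $\gamma/100$. On $\mathcal E$, the function \eqref{gap} is $1/\gamma$-Lipschitz, so $g_j$ is within $0.01$ of it. The $k$-th derivative of $g_j$ is $O(P(m/\gamma)^k)$ for $k\le3$. The \emph{penalty} of label $j$ is
\[
p_j(y;w)=\vartheta(y_\ell)\,\chi(8\|\hat w-w\|^2)\,g_j(\hat w).
\]

Let $r_k=\operatorname{sat}(\|y_k-\tau_k\|^2)$, where $\operatorname{sat}$ is smooth, non-decreasing, the identity on $[0,17]$, and constant beyond $18$. Set $r_{q+1}=0$ and $K=P/\eta_0^2$. For $0\le k\le q+1$ and $j\in H_\sigma$, define
\[
\Phi_{k,j}(y;w)=\sum_{s<k}(Kr_s-1)+\frac{r_k}{100}+\mathbf 1\{k>\ell\}\,p_j .
\]
This function rewards the first $k$ registers for being on target and weakly pulls the next one. With $z\in\R^D$, put
\begin{align*}
A(y;w)&=-\frac1\beta\ln\sum_{k,j}e^{-\beta\Phi_{k,j}(y;w)},\\
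E(y,z;w)&=\sum_{j\in H_\sigma}\chi(\Phi_{q+1,j}(y;w))\operatorname{sat}(\|z-e_{\sigma j}\|^2),\\
G_\sigma(y,z;w)&=A(y;w)+aE(y,z;w).
\end{align*}
Once the stage is completed with label $j$, the term $E$ pulls $z$ toward the codeword of $\sigma j$. Note that
\begin{equation}\label{ontarget}
\Phi_{k,j}\le2\ \Longrightarrow\ \|y_s-\tau_s\|\le\eta_0\text{ for all }s<k.
\end{equation}
Different labels have different bits, so the summands of $E$ have disjoint supports.

\subsubsection{All Stages}
The model is $x=(y^0,z_1,y^1,\dots,y^{n-1},z_n)$. Fix a non-increasing $C^3$ function $\psi$ with $\psi=1$ near $0$ and $\psi(s)=\frac12(2-s)_+^4$ for $s\ge1$. Let
\[
\psi_\sigma=\psi(10\|z_{|\sigma|}-e_\sigma\|),\quad \Psi_t=\sum_{|\sigma|=t}\psi_\sigma,\quad S_t=\sum_{s>t}\Psi_s^2,
\]
with $\psi_\sigma=1$ at the root. The loss of user $i$ is
\begin{align}
f_i&=V-B\sum_{t=1}^n\Psi_t+W_i,\label{loss}\\
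W_i&=\sum_{t=0}^{n-1}e^{-S_t}\!\!\sum_{\substack{|\sigma|=t\\ H_\sigma\ni i}}\!\frac{N\psi_\sigma^2}{|H_\sigma|}\,G_\sigma(y^t,z_{t+1};w_{\sigma,i}).\nonumber
\end{align}
Here $V$ is the sum of $\nu(\|\cdot\|)$ over all the registers $y^t_k$ and $z_t$. The $C^3$ function $\nu$ equals $(s-2)_+^4$ for $s\le3$, has $\nu'\ge4$ for $s\ge3$, and has bounded derivatives. The factors $e^{-S_t}$ keep the differences between users bounded independently of $n$.

\subsubsection{Parameters}
Let $\ell=\lceil c\Lambda\rceil$ for an absolute constant $c$, and let $\eta=1/(500\sqrt K)$. Choose $\beta$, $1/a$, $1/\delta$, $B$ and $1/\epsilon_0$, in this order, as sufficiently large polynomials in $q$. These polynomials do not depend on $c$. Then set
\[
\gamma=\frac{\delta^2}{20NP},\qquad m=\big\lceil c'\gamma^{-2}(n\ln N+\ln 2Q)\big\rceil,
\]
with $c'$ a large absolute constant. Since the tree has at most $N^{n+1}$ nodes, concentration and a union bound give $\Pr(\mathcal E)\ge0.95$.

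We have $Pm/(\gamma\eta)\le\poly(q)\,2^{O(\Lambda)}$. For $c$ large enough, the chain rule therefore shows that on $\mathcal E$, for $k=1,2,3$ and $y_\ell\in U$,
\begin{equation}\label{slow}
\big\|D^k_{y_\ell}\,g_j(2^{-\ell}\pi(y_\ell))\big\|\le\eta .
\end{equation}
This bound is the purpose of the amplification.

\section{Convergence Analysis}\label{sec:conv}
We begin with the lower bound.

\begin{theorem}\label{lower}
There are $1\le\Gamma\le\Lambda^{O(1)}$ and $d\le(NT\log_2 2Q)^{O(1)}$ such that the following holds whenever $L\ge\Gamma\sqrt{\rho\epsilon}$, $\zeta\ge\Gamma\epsilon$ and $T\ge\Gamma$. Suppose that a protocol finds an $\epsilon$-local minimum with probability at least $1/2$, for all losses on $\R^d$ that satisfy Assumptions \ref{a1} and \ref{a2}. Then
\begin{equation}\label{main}
R\ \ge\ \max\Big\{\frac{T}{4\Gamma M}-\frac12,\ \ \frac{T}{64\Gamma}-(J+1)N\Big\}.
\end{equation}
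\end{theorem}
\begin{IEEEproof}
We use three properties of the losses \eqref{loss}.

\begin{lemma}\label{regular}
On $\mathcal E$, Assumptions \ref{a1} and \ref{a2} hold with $L=\rho=\zeta=\bar B$ and $\Delta=\bar Bn$, where $\bar B=O(B)$.
\end{lemma}
\begin{IEEEproof}
See Appendix \ref{app:reg}.
\end{IEEEproof}

\begin{lemma}\label{landscape}
On $\mathcal E$, if $\|\nabla F(x)\|\le\epsilon_0$ and $\nabla^2F(x)\succeq-\sqrt{\bar B\epsilon_0}\,I$, then $z_n$ is within $0.1$ of the codeword of a leaf.
\end{lemma}
\begin{IEEEproof}
See Appendix \ref{app:land}.
\end{IEEEproof}

Condition on all the partitions used by the protocol. For a cluster $\mathcal C$ of phase $r$, we define a set $\mathcal K_{r,\mathcal C}$ of \emph{known} nodes. Let $\mathcal X_r$ be the union of the known sets of phase $r-1$, with $\mathcal X_0=\emptyset$. Then $\mathcal K_{r,\mathcal C}$ is the smallest set that
\begin{itemize}
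\item contains the root, $\mathcal X_r$, and all children of nodes in $\mathcal X_r$;
\item contains $\sigma j$ whenever it contains $\sigma$ and $j\in\mathcal C\cap H_\sigma$.
\end{itemize}
These sets do not depend on the keys or the codewords.

\begin{lemma}\label{secret}
Suppose that $R\le n$ and that no known set contains a leaf. With probability at least $0.9$, the output register $z_n$ is farther than $0.1$ from every leaf codeword.
\end{lemma}
\begin{IEEEproof}
See Appendix \ref{app:sec}.
\end{IEEEproof}

Put $\Gamma=(\bar B/\epsilon_0)^{3/2}$ and $n=\lfloor T/\Gamma\rfloor\ge T/(2\Gamma)$. Replace each $f_i(x)$ by
\[
\frac{\epsilon s}{\epsilon_0}\,f_i(x/s),\qquad s=\sqrt{\frac{\bar B\epsilon}{\rho\epsilon_0}} .
\]
By Lemma \ref{regular}, on $\mathcal E$ the new Hessians are $\rho$-Lipschitz and the new gradients are $\Gamma^{1/3}\sqrt{\rho\epsilon}$-Lipschitz. The dissimilarity is at most $\Gamma^{2/3}\epsilon$, and the initial gap is at most $\Gamma n\Delta/T\le\Delta$. Condition \eqref{goal} becomes the hypothesis of Lemma \ref{landscape}.

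The protocol therefore outputs a point near a leaf codeword with probability at least $0.95/2$. If $R>n$, then \eqref{main} is immediate. Otherwise, by Lemma \ref{secret}, some choice of the partitions makes a leaf known. This holds under either rule.

By the definition of the known sets, the labels of that leaf split into at most $2R+1$ consecutive runs. Phase $0$ contributes one run. Every later phase contributes at most one single label and one further run. Each run lies inside one cluster of its phase.

Under Rule 1, any $M+1$ consecutive labels are distinct, so a run has length at most $M$. Hence $(2R+1)M\ge n$, which gives the first bound.

Under Rule 2, all but at most $J$ of the complete blocks are produced under a single partition. By Lemma \ref{holders}, each of these contains at least $2N$ boundaries between runs. Hence $2R\ge2N(\lfloor n/(32N)\rfloor-J)$, which gives the second bound.
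\end{IEEEproof}

Both terms in \eqref{main} are attained by cubic regularization \cite{np}, in its exact and its subsampled \cite{tri} forms.

\begin{theorem}\label{upper}
Let $Q\ge M$, $\bar T=\lfloor120T\rfloor+1$ and $\Gamma_0=\max\{1,\zeta/\epsilon,L/\sqrt{\rho\epsilon}\}$. Under Assumptions \ref{a1} and \ref{a2}, an $\epsilon$-local minimum can be found with $R\le\bar T$. Moreover, let $b=\lceil c_1\Gamma_0^2\ln(2dT)\rceil$ for a suitable absolute constant $c_1$. If
\[
(J+1)\lfloor N/(c_1\Gamma_0b)\rfloor\ge\bar T,
\]
then one can be found with probability at least $0.9$ and $R\le J+b\bar T/M$.
\end{theorem}
\begin{IEEEproof}
Suppose that $g$ and $H$ approximate $\nabla F(x)$ and $\nabla^2F(x)$ within $\epsilon/100$ and $\sqrt{\rho\epsilon}/100$. Let $s$ minimize $\langle g,s\rangle+\frac12\langle Hs,s\rangle+\frac\rho3\|s\|^3$. By \cite{np}, we have $g+Hs+\rho\|s\|s=0$ and $H\succeq-\rho\|s\|I$. Taylor's theorem then gives
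\[
F(x+s)-F(x)\le-\frac\rho3\|s\|^3+\frac{\epsilon\|s\|}{100}+\frac{\sqrt{\rho\epsilon}\,\|s\|^2}{200}.
\]
If $\|s\|\ge\frac13\sqrt{\epsilon/\rho}$, the decrease is at least $\Delta/(120T)$. Otherwise the two optimality conditions show that $x+s$ satisfies \eqref{goal}, and we stop. Thus $\bar T$ steps suffice. One global aggregation per step provides exact derivatives, which proves the first claim.

For the second claim, list the users cluster by cluster, in random order within each cluster. This list is a uniformly random permutation. At each step, average the derivatives of the next $b$ users on the list. Redraw the clusters after every $\lfloor N/(c_1\Gamma_0b)\rfloor$ steps.

Given the users queried so far, $x$ is fixed and the next batch is a uniform sample from the rest of the list. At most a fraction $1/(c_1\Gamma_0)$ of the list has been used. The biases of $g$ and $H$ are therefore $O(\epsilon/c_1)$ and $O(\sqrt{\rho\epsilon}/c_1)$. The matrix Hoeffding inequality, which remains valid without replacement \cite{gn}, gives the required accuracy at all steps with probability $0.9$. A global aggregation is needed only to enter the next cluster or to redraw.
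\end{IEEEproof}

Let $R^*$ be the least $R$ for which some protocol succeeds with probability $0.9$ on all admissible losses.

\begin{corollary}\label{phase}
Let $\Gamma$ and $d$ be as in Theorem \ref{lower}, with $T\ge\Gamma$ and $Q\ge M$. Suppose that $\zeta/\epsilon$ and $L/\sqrt{\rho\epsilon}$ lie between $\Gamma$ and $\Lambda^{O(1)}$. Then there is $\Pi=\Lambda^{O(1)}$ such that, for $N\ge\Pi$ and within a factor $\Pi$,
\[
1+R^*\ \asymp\
\begin{cases}
1+T/M, & T\le(J+1)N/\Pi,\\
T, & T\ge(J+1)N\,\Pi .
\end{cases}
\]
\end{corollary}
\begin{IEEEproof}
Combine the two theorems. In the first case the protocol uses only $O(\Gamma_0bT/N)\le\Lambda^{O(1)}T/M$ of its permitted redraws.
\end{IEEEproof}

\noindent\textbf{Remark 1.} In this regime, the gradient of a random cluster at any fixed model has root mean square error at most $\Lambda^{O(1)}\epsilon/\sqrt M$. For large $M$ this is far below the target accuracy. Nevertheless, with fixed clusters and $T\ge N\Pi$, even two clusters of $N/2$ users each save only a polylogarithmic factor. A dissimilarity computed at a fixed model is thus not a valid guide to a long run.

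\noindent\textbf{Remark 2.} The lower bound is a worst-case statement about smooth losses. It does not assert that a given neural network behaves in this way. It also uses both conditions in \eqref{goal}, since our losses may have strict saddle points. We have not settled the corresponding question for first-order stationarity alone.

\section{Conclusions}\label{sec:concl}
We have determined, up to polylogarithmic factors, how many global aggregations hierarchical FL needs to reach a local minimum when similar users are clustered at random. Local aggregation saves a factor equal to the cluster size until the run is about as long as the number of users. Beyond that point the loss can identify the clusters, and better local channels or more local iterations do not help. Redrawing the clusters about once every $N$ steps restores the gain, and substantially fewer redraws do not.

\appendices
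\section{Proof of Lemma \ref{encoder}}\label{app:enc}
Draw independent $\omega_1,\dots,\omega_{D/2}\sim\mathcal N(0,I_m)$, and set
\[
\varphi(h)=\sqrt{2/D}\,\big(\cos\langle\omega_s,h\rangle,\ \sin\langle\omega_s,h\rangle\big)_{s\le D/2}.
\]
Then $\|D^k\varphi(h)[v,\dots,v]\|^2$ is the empirical mean of $\langle\omega_s,v\rangle^{2k}$. Take $D$ to be a large polynomial in $m$ and $\ell$. By Chebyshev's inequality, with probability $0.9$ the empirical moment tensors up to order eight are within $1/2$ of their means in Frobenius norm. Then $D\varphi^{\top}D\varphi\succeq I/2$, and the derivatives of $\varphi$ up to order four are $O(1)$.

The Hessian of $h'\mapsto\frac12\|y-\varphi(h')\|^2$ is $D\varphi^{\top}D\varphi-\langle y-\varphi,D^2\varphi\rangle$. Hence there is an absolute $r\le1$ such that this Hessian is at least $I/4$ whenever $\|y-\varphi(h)\|\le r$ and $\|h'-h\|\le r$.

Next, $\|\varphi(h)-\varphi(h')\|^2$ is an empirical mean of bounded terms. It is an $O(1)$-Lipschitz function of $h-h'$, with expectation $2-2e^{-\|h-h'\|^2/2}$. Apply Hoeffding's inequality on a net of size $e^{O(m\ell)}$. With probability $0.9$, the deviation is at most $r^2/4$ for all $\|h-h'\|\le11\cdot2^\ell$. In this range, $\|h-h'\|\ge r$ implies $\|\varphi(h)-\varphi(h')\|\ge r/2$. Fix frequencies with all these properties.

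Let $c_0=r/5$, and let $\pi(y)$ minimize $\|y-\varphi(\cdot)\|$ over the ball of radius $6\cdot2^\ell$. For $y,h$ as in the lemma, the image of every minimizer is within $2c_0<r/2$ of $\varphi(h)$. Every minimizer therefore lies within $r$ of $h$, where it is unique by strong convexity. The implicit function theorem shows that $\pi$ is smooth, with derivatives of orders one to three bounded by $O(1)$. Integrating $D\pi$ along the segment from $\varphi(h)$ to $y$ gives the last claim.

\section{Proof of Lemma \ref{regular}}\label{app:reg}
By Lemma \ref{encoder} and \eqref{slow}, each $\Phi_{k,j}$ and its derivatives in $(y,w)$ up to order three are bounded by some $B_0=\poly(q)$. The derivatives of $A$ are combinations of moments of these derivatives under the weights proportional to $e^{-\beta\Phi_{k,j}}$. The summands of $E$ have disjoint supports. Hence $A$, $E$ and $G_\sigma$ obey such bounds with a constant $B'=\poly(q)$, for any $a\le1$.

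Write $W_i=\sum_te^{-S_t}Z_t$. On $\mathcal E$ the bumps $\psi_\sigma$ of one depth have disjoint supports, so $\Psi_t\le1$. Using $N/|H_\sigma|\le5$, we get
\[
|Z_t|=O(B'\Psi_t^2),\quad\|\nabla Z_t\|=O(B'\Psi_t),\quad\|D^kZ_t\|=O(B')
\]
for $k=2,3$. Also $\|\nabla S_t\|=O(\sqrt{S_t})$, while $D^2S_t$ and $D^3S_t$ are block diagonal and $O(1)$. Thus $\|D^ke^{-S_t}\|=O(e^{-S_t/2})$ for $k\le3$.

Let $v$ be a unit vector, and let $v_t$ be its part on $(z_t,y^t,z_{t+1})$. Then $\sum_t\|v_t\|^2\le2$. By the Leibniz rule, every derivative of $W_i$ along $v$ of order zero to three is at most
\[
O(B')\sum_te^{-S_t/2}\big(\Psi_t^2+\|v_t\|^2\big)=O(B').
\]
Here we used $\Psi_t^2=S_{t-1}-S_t\le1$ and compared the first sum with $\int_0^\infty e^{-s/2}ds$.

Let $B_1=\poly(q)$ be a common bound for all these quantities. It does not depend on $a$, $\delta$, $B$ or $\epsilon_0$. Take $B\ge B_1+1$. The other terms of \eqref{loss} are the same for all users, and their second and third derivatives are block diagonal and $O(B)$. Finally, $F(0)\le B_1$ and $F\ge-Bn-B_1$. The lemma follows.

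\section{Proof of Lemma \ref{landscape}}\label{app:land}
We first show that a stage cannot stall.

\begin{lemma}\label{stage}
Assume $\mathcal E$, $\|w\|\le2$, and $\|y_k\|\le3$ for all $k$. If $\|\nabla_yA\|\le\eta$ and $\nabla_y^2A\succeq-I$, then $\Phi_{q+1,j}(y;w)\le0.26$ for some $j$.
\end{lemma}
\begin{IEEEproof}
Under the probability weights proportional to $e^{-\beta\Phi_{k,j}}$,
\[
\nabla A=\mathbb E\nabla\Phi,\qquad\nabla^2A=\mathbb E\nabla^2\Phi-\beta\operatorname{Cov}(\nabla\Phi).
\]
Hence $\operatorname{Cov}(\nabla\Phi)\preceq(B_0+1)I/\beta$.

Call $(k,j)$ \emph{active} if $\Phi_{k,j}\le\min\Phi+0.1$. For $\beta\ge10\ln(N(q+2))$, the active pairs have total weight at least $1/2$. All $r_k\le16$, so $\Phi_{0,j}\le0.16$, and active pairs have $\Phi_{k,j}\le0.26$. By \eqref{ontarget}, their first $k$ registers are within $\eta_0$ of their targets. If $k>\ell$, then \eqref{consistent} and \eqref{slow} give $\|\nabla p_j\|\le\eta$.

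The target bits before position $k$ are determined by $y$. Apart from the penalty, the gradient of an active $\Phi_{k,j}$ therefore depends only on $k$ and on at most one bit. One of these classes has weight at least $1/(4(q+2))$. Let $g$ be its common gradient without the penalty. The variance in the direction of $g$ gives
\[
\frac{(\|g\|-2\eta)_+^2}{4(q+2)}\le\frac{B_0+1}{\beta}.
\]
For $\beta$ large, this yields $\|g\|\le3\eta$.

Let $(k,j)$ be in this class, and suppose $k\le q$. The $y_k$-component of $g$ is $(y_k-\tau_k)/50$, so $Kr_k\le K(150\eta)^2=0.09$. If $k\ne\ell$, put $j'=j$. If $k=\ell$, choose $j'$ with $p_{j'}\le0.01$. This is possible because, at every point, \eqref{gap} vanishes for some label. In both cases
\[
\Phi_{k+1,j'}-\Phi_{k,j}\le0.09-1+0.16+0.01<-0.1,
\]
which contradicts that $(k,j)$ is active. Hence $k=q+1$.
\end{IEEEproof}

Now let $x$ satisfy the hypothesis of Lemma \ref{landscape}.

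\emph{Step 1: the confinement is negligible.} Consider a register of norm at least $2$. There $\vartheta$ and the bumps vanish. Apart from $V$, the register enters $F$ only through saturated squared distances to targets of norm at most $1$. The function $F$ is non-decreasing in these distances. (For a $y$-register, the corresponding $E$ vanishes by \eqref{ontarget}.) The radial derivative of $F$ is thus at least $\nu'$.

It follows that all registers have norm at most $3$, that $\|\nabla V\|\le\epsilon_0$, and that $\|\nabla^2V\|=O(\epsilon_0^{2/3})$.

\emph{Step 2: the last locked register.} Call $s\ge1$ \emph{locked} if $z_s$ is within $0.1$ of a codeword of depth $s$. The index $0$ is locked at the root. Let $t$ be the last locked index and $\sigma$ its node, and suppose $t<n$.

For $s>t$, the formula for $\psi$ gives $\|\nabla\Psi_s\|\ge\Psi_s$. The confinement vanishes at $z_s$ when $\Psi_s>0$. The gradient condition on these registers therefore gives $B\sqrt{S_t}\le\epsilon_0+B_1$, so $S_t\le1$. Since $\Psi_t\ge1/2$, the weight of stage $t$ satisfies
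\[
\lambda:=e^{-S_t}\Psi_t^2\in[1/12,1].
\]

\emph{Step 3: stage $t$ is complete.} As a function of $y^t$, $F-V$ equals, up to a constant, $\lambda$ times the average of $G_\sigma(y^t,z_{t+1};w_{\sigma,i})$ over $i\in H_\sigma$. The first two derivatives of this average differ from those of $A(\cdot\,;u_\sigma)$ by at most $B_1(a+2\delta)$. For small $a$, $\delta$ and $\epsilon_0$, Lemma \ref{stage} applies with $w=u_\sigma$.

For the resulting $j$ and every holder $i$, we get $\Phi_{q+1,j}(y^t;w_{\sigma,i})\le0.26+2\delta B_0\le1$. Hence $E=\|z-e_{\sigma j}\|^2$ for every holder and all $z$ near $z_{t+1}$.

\emph{Step 4: the next register must be locked.} Hold all other registers fixed, and write $z=z_{t+1}$, $\Psi=\Psi_{t+1}$ and $e=e_{\sigma j}$. Locally, $F-V=\Xi(z,\Psi(z))$, where
\[
\Xi(z,p)=\exp(-p^2)\big(\lambda_0a\|z-e\|^2+b_1\big)+b_2p^2-Bp+b_3 .
\]
Here $\lambda_0\exp(-\Psi^2)=\lambda$ at $x$, and $b_1,b_2=O(B_1)$. For $B$ large, $\partial_p\Xi\le-B/2$ and $|\partial_p^2\Xi|\le B$. The gradient condition gives
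\[
\|2\lambda a(z-e)+\partial_p\Xi\,\nabla\Psi\|\le2\epsilon_0 .
\]
Since $t+1$ is not locked, $0.1<\|z-e\|\le4$. For small $\epsilon_0$, the number $\xi=|\partial_p\Xi|\,\|\nabla\Psi\|$ therefore lies in $[0.15\lambda a,\,9a]$. In particular $0<\|\nabla\Psi\|\le18a/B$.

Thus $z$ is at a distance between $0.1$ and $0.2$ from some codeword. Along the ray from that codeword, the formula for $\psi$ gives $\Psi''\ge30|\Psi'|$. The terms involving $\partial_p^2\Xi$ and $\nabla_z\partial_p\Xi$ contribute $O(a^2)$. The second derivative of $F$ along this ray is therefore at most
\[
2\lambda a-30\xi+O(a^2)\le-2.5\lambda a+O(a^2)\le-a/10 .
\]
This contradicts the Hessian condition once $\bar B\epsilon_0<a^2/100$. Hence $t=n$.

\section{Proof of Lemma \ref{secret}}\label{app:sec}
For a cluster $\mathcal C$ in phase $r$, let the data $\mathcal D_{r,\mathcal C}$ consist of
\begin{itemize}
\item the codewords of the nodes in $\mathcal K_{r,\mathcal C}$;
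\item all the keys of the nodes in $\mathcal X_r$;
\item the keys $w_{\sigma,i}$ with $\sigma\in\mathcal K_{r,\mathcal C}$ and $i\in\mathcal C\cap H_\sigma$.
\end{itemize}
These include the data of all clusters in earlier phases.

For $i\in\mathcal C$, define a \emph{truncated loss} as follows. Set $\psi_\sigma=0$ for $\sigma\notin\mathcal K_{r,\mathcal C}$. For $\sigma\in\mathcal K_{r,\mathcal C}\setminus\mathcal X_r$, write $\mathcal I=\mathcal C\cap H_\sigma$. If $\mathcal I$ is empty, then $G_\sigma$ does not occur in $f_i$. Otherwise, restrict the maximum in \eqref{gap} to $\mathcal I$ for the labels $j\in\mathcal I$. For $j\notin\mathcal I$, replace $g_j$ by the constant $P$ and delete the $j$-th summand of $E$.

The truncated loss depends only on $\mathcal D_{r,\mathcal C}$. Run the protocol on the truncated losses, and treat its output as one more query. By induction, each query $x$ of $\mathcal C$ in phase $r$ is a function of $\mathcal D_{r,\mathcal C}$ and of the protocol's random coins. Condition on these. We exclude two kinds of bad events.

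\emph{Unknown codewords.} A codeword outside $\mathcal K_{r,\mathcal C}$ is still uniform on the sphere. It lies within $0.3$ of the corresponding register of $x$ with probability $e^{-\Omega(D)}$.

\emph{Unknown keys.} Let $\sigma\in\mathcal K_{r,\mathcal C}\setminus\mathcal X_r$ have $\mathcal I\ne\emptyset$, and let $\bar w$ be the mean of the keys in $\mathcal I$. For $j\in H_\sigma\setminus\mathcal I$, the conditional law of $w_{\sigma,j}$ is Gaussian. Its covariance is at most $I_m/m$, and its mean is $\alpha\bar w$, where
\[
\alpha=\frac{|\mathcal I|}{|\mathcal I|+\delta^2}\le1-\frac{\delta^2}{2N}.
\]
The estimate $\hat w$ decoded from $y^{|\sigma|}$ is a fixed function of $x$. If it is defined and $\|\hat w\|\le2$, then
\begin{equation}\label{innocent}
\langle w_{\sigma,j},\hat w\rangle\le\alpha\langle\bar w,\hat w\rangle+\frac{\delta^2}{10N},
\end{equation}
except with probability $e^{-\Omega(m\gamma^2)}$.

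There are at most $(n+1)NQ+1$ queries, with $O(N^{n+2})$ bad events for each. By the choice of $m$, with probability at least $0.9$ the event $\mathcal E$ holds and no bad event occurs. Assume this from now on. We claim that the true and truncated losses agree near every query $(i,x)$.

The omitted bumps vanish near $x$. It remains to compare the two versions of $G_\sigma(\cdot\,;w_{\sigma,i})$ for $\sigma\in\mathcal K_{r,\mathcal C}\setminus\mathcal X_r$ and $i\in\mathcal I$.

Suppose first that $y_\ell\notin U$ or $\|\hat w-w_{\sigma,i}\|>1/2$. Then all the penalties vanish near $x$. So does $E$, by \eqref{ontarget} and \eqref{consistent}, and the two versions agree.

Otherwise $\|\hat w\|\le2$, $\|\hat w-\bar w\|\le0.54$ and $\|\bar w\|\ge0.97$. Hence $\langle\bar w,\hat w\rangle\ge0.4$. A maximum is at least a mean, so \eqref{innocent} gives, for every $j\in H_\sigma\setminus\mathcal I$,
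\[
\max_{i'\in\mathcal I}\langle w_{\sigma,i'}-w_{\sigma,j},\hat w\rangle\ge\frac{0.4\,\delta^2}{2N}-\frac{\delta^2}{10N}=2P\gamma .
\]
The left side is $1$-Lipschitz in $\hat w$, so it is at least $P\gamma$ on the ball of radius $\gamma$ about $\hat w$. On this ball, the maximum in \eqref{gap} is attained in $\mathcal I$, and \eqref{gap} equals $P$ for $j\notin\mathcal I$. All the functions $g_j$ therefore agree with their truncated versions near $\hat w$.

Finally, suppose that a deleted summand of $E$ were non-zero at a point near $x$. By \eqref{ontarget} and \eqref{consistent}, we would have $p_j=g_j(\hat w)=P$ there. Then $\Phi_{q+1,j}\ge P-(q+1)=2$, so the summand is zero after all. This proves the claim.

By induction over the queries, the true run coincides with the truncated run. No leaf is known, so the output register $z_n$ is farther than $0.3$ from every leaf codeword.

\begin{thebibliography}{99}
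\bibitem{hotafl} O. Ayg\"un, M. Kazemi, D. G\"und\"uz, and T. M. Duman, ``Hierarchical over-the-air federated edge learning,'' arXiv:2112.11167, 2021.
\bibitem{wang} J. Wang, S. Wang, R.-R. Chen, and M. Ji, ``Demystifying why local aggregation helps: Convergence analysis of hierarchical SGD,'' in \emph{AAAI}, 2022.
\bibitem{lee} J. D. Lee, Q. Lin, T. Ma, and T. Yang, ``Distributed stochastic variance reduced gradient methods and a lower bound for communication complexity,'' arXiv:1507.07595, 2015.
\bibitem{shamir} O. Shamir, ``Without-replacement sampling for stochastic gradient methods: Convergence results and application to distributed optimization,'' arXiv:1603.00570, 2016.
\bibitem{reuse} Y. Jin, I. Karmarkar, A. Sidford, and J. Wang, ``Reusing samples in variance reduction,'' arXiv:2509.02526, 2025.
\bibitem{as} Y. Arjevani and O. Shamir, ``Communication complexity of distributed convex learning and optimization,'' in \emph{NeurIPS}, 2015.
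\bibitem{lu} Y. Lu and C. De Sa, ``Optimal complexity in decentralized training,'' in \emph{ICML}, 2021.
\bibitem{patel} K. K. Patel, L. Wang, B. Woodworth, B. Bullins, and N. Srebro, ``Towards optimal communication complexity in distributed non-convex optimization,'' in \emph{NeurIPS}, 2022.
\bibitem{fiat} A. Fiat and T. Tassa, ``Dynamic traitor tracing,'' \emph{J. Cryptology}, vol. 14, 2001.
\bibitem{hu} M. Hardt and J. Ullman, ``Preventing false discovery in interactive data analysis is hard,'' in \emph{FOCS}, 2014.
\bibitem{su} T. Steinke and J. Ullman, ``Interactive fingerprinting codes and the hardness of preventing false discovery,'' in \emph{COLT}, 2015.
\bibitem{trace} C. Dwork, A. Smith, T. Steinke, J. Ullman, and S. Vadhan, ``Robust traceability from trace amounts,'' in \emph{FOCS}, 2015.
\bibitem{akl} I. Amir, T. Koren, and R. Livni, ``SGD generalizes better than GD (and regularization doesn't help),'' in \emph{COLT}, 2021.
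\bibitem{ssk} M. Schliserman, U. Sherman, and T. Koren, ``The dimension strikes back with gradients: Generalization of gradient methods in stochastic convex optimization,'' preprint, 2024.
\bibitem{np} Y. Nesterov and B. T. Polyak, ``Cubic regularization of Newton method and its global performance,'' \emph{Math. Program.}, vol. 108, 2006.
\bibitem{lw} N. Littlestone and M. K. Warmuth, ``The weighted majority algorithm,'' \emph{Inf. Comput.}, vol. 108, 1994.
\bibitem{rr} A. Rahimi and B. Recht, ``Random features for large-scale kernel machines,'' in \emph{NeurIPS}, 2007.
\bibitem{tri} N. Tripuraneni, M. Stern, C. Jin, J. Regier, and M. I. Jordan, ``Stochastic cubic regularization for fast nonconvex optimization,'' in \emph{NeurIPS}, 2018.
\bibitem{gn} D. Gross and V. Nesme, ``Note on sampling without replacing from a finite collection of matrices,'' arXiv:1001.2738, 2010.
\end{thebibliography}
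\end{document}
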